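# SUPPLYING WHAT THE CRITIC CANNOT TELL: OPTIMAL ROLLOUT GROUPS FOR DECOMPOSED CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With binary terminal rewards, the log-odds of a state value is the sum of a prompt-level prior term and history-dependent evidence. A recent proposal trains the critic on the evidence alone and takes the prior from a group of rollouts. We determine what this division costs in policy-gradient estimation. We consider horizon $T$, a budget of $N$ rollouts that is at least a fixed power of $T$, and policies whose score vectors along each trajectory have a Gram matrix of norm at most one. Over stochastic environments, the minimax mean squared error is of order $T/N$ without a critic and $1/N$ with the exact value function. Given only the exact evidence, we prove that groups of equal size attain order $\sqrt T/N$ and no better, whatever the estimator and the group size. Drawing the group size at random removes this loss. Our estimator, **G**roup-**A**nchored **U**nbiased **G**radient **E**stimation (GAUGE), uses fewer than 4.3 rollouts per prompt on average. With exact evidence it is unbiased and attains order $1/N$, uniformly in the horizon and in the difficulty of the prompts. If the evidence is only known to lie in a finite class $\mathcal F$, the error is $O(\log(2|\mathcal F|)/N)$, and no model of prompt difficulty is needed.

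## 1 INTRODUCTION

A language model trained by reinforcement learning often makes thousands of decisions and then receives one bit of reward. Monte Carlo policy gradients, including RLOO and GRPO, attach that bit to every decision (Williams, 1992; Ahmadian et al., 2024; Shao et al., 2024). Their variance can therefore grow linearly with the horizon. An accurate critic instead credits each decision with the change in success probability that follows it. These changes have total variance at most $1/4$, however long the trajectory is.

Such a critic must predict both how hard a prompt is and how well an attempt is going. Group-Anchored Value Estimation (GAVE; Anonymous, 2027) separates the two tasks. Its critic learns only the evidence carried by the history, and the prompt prior is estimated from the other rollouts in a group of size $G$. The accompanying analysis bounds the resulting error at a single state by $O(G^{-1/2})$ when the evidence is exact.

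That bound does not settle the effect on the policy gradient. The reconstructed value is nonlinear in the estimated prior, so bootstrapping from it creates a bias that more prompts do not remove. Using it only as a baseline avoids the bias but keeps the Monte Carlo noise. We therefore ask: *can small groups make a critic that knows only the evidence as useful as one that knows the whole value?*

The answer depends on how the groups are formed. Table 1 summarizes our results, which concern binary rewards and scores with a bounded Gram matrix (Assumption 1). Equal groups cannot match the full critic, and we find their minimax error for every group size (Theorem 2). Random groups of constant mean size do match it (Theorem 1). Their size distribution is universal: it depends on neither the prompt, the policy, the critic nor the horizon.

Table 1: Worst-case mean squared error of the policy gradient from $N$ rollouts, under Assumption 1, for $N$ at least a fixed power of $T$. For random groups, $N$ is the expected number of rollouts.

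| Critic | Groups and estimator | Error |
|---|---|---|
| None | Best possible | $\Theta(T/N)$ |
| Exact evidence | GAVE, any group size and GAE parameter, smoothing in $(0,1]$ | $\Omega(T/N)$ |
| Exact evidence | Best estimator, best common group size | $\Theta(\sqrt T/N)$ |
| Exact evidence | The same, with priors in $[\eta,1-\eta]$ for fixed $\eta\in(0,1/4]$ | $\Theta(\log T/N)$ |
| Exact evidence | **Random group sizes (GAUGE)** | $\Theta(1/N)$ |
| Exact value | Best possible | $\Theta(1/N)$ |

## 2 PRELIMINARIES

### 2.1 PRIORS AND EVIDENCE

Prompts are drawn independently from an unknown distribution. A rollout starts at $s_1=x$. At each step $t=1,\dots,T$, where $T\ge2$, the policy draws $a_t\sim\pi_\theta(\cdot\mid s_t)$. The environment then draws an observation $o_t$ from an unknown kernel, and $s_{t+1}=(s_t,a_t,o_t)$. The trajectory $\tau=s_{T+1}$ determines a reward $R\in\{0,1\}$. All sets are finite but may be arbitrarily large. Rollouts are independent given their prompt.

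The *prior* is $p=p(x)=P(R=1\mid x)$, which we assume lies in $(0,1)$. Let $\mu_r$ be the law of a rollout given $x$ and $R=r$. The *evidence* is
$$\Delta(s)=\log\frac{\mu_1(s)}{\mu_0(s)}\in[-\infty,\infty].$$
Bayes' rule gives the decomposition used by GAVE:
$$V(s):=P(R=1\mid s)=g(p,\Delta(s)),\qquad g(q,\delta):=\sigma(\operatorname{logit}q+\delta), \tag{1}$$
where $\sigma$ is the logistic function. An *evidence critic* is any function $f$ from states to $[-\infty,\infty]$.

For a real function $h$ of the state, write $d_th=h(s_{t+1})-h(s_t)$. The letters $c$ and $C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### 2.2 POLICY-GRADIENT ESTIMATION

Let $J=\mathbb E R$ and $\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$. Since $\mathbb E[\psi_t\mid s_t]=0$,
$$\nabla J=\mathbb E\Big[R\sum_t\psi_t\Big]=\mathbb E\Big[\sum_t\psi_t\,d_tV\Big]. \tag{2}$$
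The *risk* of an estimator $\widehat\nabla$ is $\mathbb E\|\widehat\nabla-\nabla J\|^2$. Estimators always know the policy. We make the following assumption throughout.

**Assumption 1.** *On every trajectory, $\|\sum_tb_t\psi_t\|^2\le\sum_tb_t^2$ for all real $b_1,\dots,b_T$.*

Up to a constant rescaling, this holds whenever the scores at different steps are bounded and orthogonal. An example is the gradient with respect to softmax logits indexed by the state. For a general policy, our upper bounds are multiplied by the largest eigenvalue of the Gram matrix $(\langle\psi_t,\psi_{t'}\rangle)$, maximized over trajectories. This factor can be of order $T$ when the scores are strongly aligned.

The process $V(s_t)$ is a martingale, so $\mathbb E\sum_t(d_tV)^2=\mathbb E[p(1-p)]\le1/4$. In particular, $\|\nabla J\|\le1/2$. The following standard facts serve as benchmarks.

**Proposition 1** (Benchmarks).

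*(a) With one rollout on each of $n$ prompts, the sample averages of the two expressions in Eq. (2) have risks at most $T/n$ and $1/(4n)$, respectively.*

*(b) Any estimator that draws at most $n$ prompts in expectation has worst-case risk at least $c/n$. This holds even if it knows $V$ and all priors equal $1/2$.*

*(c) Let $1\le d\le T$ and $N\ge d^2$. There are $2^d$ instances with a common policy and prior $1/2$ such that any estimator given only this list, and at most $N$ rollouts in expectation, has risk at least $cd/N$ on one of them.*

Appendix A.1 contains the proof.

## 3 METHOD

We first express the value through rejection sampling of sibling rewards (Section 3.1). Randomizing the group size turns this expression into an estimator whose risk does not depend on the horizon (Section 3.2). We then drop the requirement that the evidence be known (Section 3.3).

### 3.1 SIBLINGS AS VIRTUAL CONTINUATIONS

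Define
$$u_0(\delta)=(1-e^{-\delta})_+,\qquad u_1(\delta)=(1-e^{\delta})_+.$$
Fix a state with evidence $\delta$. Inspect independent rollouts from the same prompt, and reject one with reward $r$ with probability $u_r(\delta)$. The two acceptance probabilities have ratio $e^\delta$, so an accepted reward is Bernoulli with mean $g(p,\delta)$. It has the law of the reward of a continuation from the state, although no continuation was generated.

Averaging the first accepted reward over the rejection decisions gives
$$g(p,\delta)=p+\sum_{j\ge1}\Big[p(1-p)^j\,u_0(\delta)^j-(1-p)p^j\,u_1(\delta)^j\Big]. \tag{3}$$
To verify this directly for $\delta\ge0$, sum the geometric series to obtain $p/(p+(1-p)e^{-\delta})$. The case $\delta\le0$ is symmetric.

Each coefficient in Eq. (3) is the probability that a sequence of sibling rewards opens with a run of exactly $j$ failures, or of exactly $j$ successes. The same sequence can serve every state of a trajectory.

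### 3.2 RANDOM GROUPS

Given a critic $f$, GAUGE treats each prompt as follows.

1. Draw an integer $M\ge1$ with $P(M\ge j)=j^{-2}$, independently of everything else.
2. Generate $M+1$ *anchor* rollouts and $M$ *scored* rollouts.
3. If all anchor rewards agree, set every advantage to zero. Otherwise, let $r$ be the first anchor reward, and let $L\le M$ be the length of the opening run of rewards equal to $r$. On scored rollout $i$, set
$$\widehat A_{i,t}=(1-2r)\,L^2\Big[u_r\big(f(s_{i,t+1})\big)^L-u_r\big(f(s_{i,t})\big)^L\Big]. \tag{4}$$
4. Return $Z=M^{-1}\sum_{i=1}^M\sum_t\psi_{i,t}\widehat A_{i,t}$.

Let $\widehat\nabla_f$ be the average of $Z$ over $n$ prompts. The expected group size is $1+2\sum_jj^{-2}=1+\pi^2/3<4.3$.

We call $f$ *$\varepsilon$-accurate* if $f=\Delta+h$ for a real function $h$ such that, on every trajectory,
$$\max_t|h(s_t)|\le\varepsilon\qquad\text{and}\qquad\sum_t(d_th)^2\le\varepsilon^2.$$

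**Theorem 1** (Random groups match the full critic).

*(a) For every critic $f$, the advantages reproduce in expectation those built from the true prior:*
$$\mathbb E\big[\widehat A_{1,t}\mid x,\tau_1\big]=d_t\,g(p,f),\qquad \mathbb E\widehat\nabla_f=\mathbb E\sum_t\psi_t\,d_t\,g(p,f).$$
*In particular, $\widehat\nabla_\Delta$ is unbiased for $\nabla J$.*

*(b) Under Assumption 1, if $f$ is $\varepsilon$-accurate with $\varepsilon\le1$, then for all $n$ and $T$ and all prompt priors,*
$$\mathbb E\|\widehat\nabla_f-\nabla J\|^2\le2\varepsilon^2+\frac Cn. \tag{5}$$

Appendix A.2 contains the proof. By Proposition 1(b), knowing the priors exactly could improve the worst-case term $C/n$ by at most a constant factor.

The weight $L^2$ is unbounded, and long runs are typical on hard prompts. The variance stays bounded because the $j$-th term of Eq. (3) is appreciable only where the likelihood ratio is at least of order $j$. A trajectory reaches such states with probability $O(p+1/j)$. A group that contains a run of length $j$ also has at least $j$ scored rollouts over which to average. Together these effects cancel the weight.

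### 3.3 SELECTING THE EVIDENCE FROM A CLASS

The sampling rule does not depend on $f$. One dataset therefore yields $\widehat\nabla_f$ for every member of a finite class $\mathcal F$. Draw $n$ further prompts with one rollout each, and let $\overline Z$ be their average of $R\sum_t\psi_t$. Output the vector $\widehat\nabla_f$, $f\in\mathcal F$, that is nearest to $\overline Z$.

**Corollary 1** (Unknown evidence). *Under Assumption 1, suppose that $\mathcal F$ contains an $\varepsilon$-accurate critic with $\varepsilon\le1$, and that $n\ge\log(2|\mathcal F|)$. The selected estimator uses fewer than $5.3n$ rollouts in expectation and has risk at most*
$$C\Big(\varepsilon^2+\frac{\log(2|\mathcal F|)}n\Big).$$

Appendix A.3 contains the proof. The function $p(x)$ is unrestricted, so the value function need not belong to any small class. In the range covered by Proposition 1(c), the term $\log|\mathcal F|/n$ is unavoidable even when the priors are known.

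## 4 LIMITS OF EQUAL GROUPS

### 4.1 AN UNBIASED ESTIMATOR FOR A FIXED GROUP SIZE

Suppose now that every prompt receives $G\ge2$ rollouts, and that the evidence is exact. Write $m=G-1$, and let $K$ be the number of successes in the group.

At a state of rollout $i$, apply the rejection rule of Section 3.1 to its $m$ siblings. Take the mean of the accepted rewards, or $R_i$ if none is accepted. Let $\widehat V_i$ be the expectation of this quantity over the rejection decisions. With $k=K-R_i$ and $\delta=\Delta(s)$, it equals
$$\widehat V_i(s)=S_k(\delta)-\mathbf 1\{K=0\}\,u_0(\delta)^m+\mathbf 1\{K=G\}\,u_1(\delta)^m. \tag{6}$$
Here $S_0=u_0^m$ and $S_m=1-u_1^m$. For $0<k<m$, with $w_r=1-u_r$,
$$S_k=\int_0^1k\,w_1(1-yw_1)^{k-1}(1-yw_0)^{m-k}\,dy.$$
Use the advantage $\widehat A_{i,t}=\widehat V_i(s_{i,t+1})-S_k(\Delta(s_{i,t}))$, and average $\sum_t\psi_{i,t}\widehat A_{i,t}$ over all $nG$ rollouts.

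**Proposition 2** (The horizon enters through unanimous groups). *With exact evidence, this estimator is unbiased. Under Assumption 1, its risk is at most*
$$\frac1n\Big(72+\frac{4T}{G^2}\,P\big(K\in\{0,G\}\big)\Big).$$

Appendix A.4 contains the proof.

### 4.2 MINIMAX RISK

Let $\mathcal R(n,G,T,\eta)$ be the minimax risk over all instances that have horizon $T$, satisfy Assumption 1, and have all priors in $[\eta,1-\eta]$. The estimator receives $n$ groups of size $G$ and may evaluate the exact evidence at any state. It may be biased, and it may pool information across prompts.

**Theorem 2** (Minimax risk of equal groups). *There is a universal integer $C_0$ such that, for all $T\ge2$, $G\ge1$, $\eta\in[0,1/4]$ and $n\ge T^{C_0}$,*
$$\mathcal R(n,G,T,\eta)\asymp\frac1n\Big(1+\frac{T(1-\eta)^G}{G^2}\Big). \tag{7}$$
*The upper bound holds for every $n\ge1$. Among estimators that are unbiased on all these instances, so does the lower bound.*

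Appendix A.5 contains the proof. Some condition on $n$ is needed for biased estimators, since the zero vector has risk at most $1/4$.

The lower bound exploits a mismatch. The law of a group is polynomial in $p$, whereas $g(p,\delta)$ has a pole at $p=-1/(e^\delta-1)$. We perturb the population of prompts in a way that nearly cancels the polynomial part and leaves the contribution of the pole. The perturbation can be made separately at each step, which produces the factor $T$.

**Corollary 2** (The best common group size). *For $\eta\in[0,1/4]$ and a budget $N\ge T^{C_0+1}$,*
$$\min_{1\le G\le N}\mathcal R(\lfloor N/G\rfloor,G,T,\eta)\asymp\frac{G_*}N,\qquad G_*=\begin{cases}\sqrt T,&\eta\le T^{-1/2},\\[2pt] \eta^{-1}\log(e\eta^2T),&\eta>T^{-1/2}.\end{cases}$$
*The choice $G=\lceil G_*\rceil$ attains this order.*

Appendix A.6 contains the proof.

Theorem 2 also shows why GAUGE needs occasional large groups. Any scheme that spends at most $G$ rollouts on each of $n$ sampled prompts, even adaptively, can be simulated from $n$ full groups. For $n\ge T^{C_0}$ and unrestricted priors, its worst-case risk is thus at least $cT/(nG^2)$.

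### 4.3 PLUG-IN RECONSTRUCTION

GAVE uses the value estimate $g(\widetilde p_{-i},f)$, where $\widetilde p_{-i}=(K-R_i+\alpha)/(G-1+2\alpha)$, inside generalized advantage estimation (GAE) with parameter $\lambda$ (Schulman et al., 2016). We consider the resulting on-policy gradient estimate.

**Proposition 3** (Risk of the plug-in). *For all $G\ge2$, $\alpha\in(0,1]$ and $\lambda\in[0,1]$, there is an instance with prior $1/2$ on which GAVE with exact evidence has risk at least $c\min\{G^{-2},\,T/(nG)\}$. If $N=nG\ge T^3$, its worst-case risk is at least $cT/N$.*

Appendix A.7 contains the proof. This is a worst-case statement for large batches, and it does not conflict with the empirical gains reported for GAVE.

## 5 RELATED WORK

**Groups and critics.** The decomposition in Eq. (1), and the idea of learning only its second term, are those of Anonymous (2027). Venkatraman et al. (2026) give critics access to sibling rollouts and interpolate between group and value baselines. VinePPO estimates values from actual continuations (Kazemnejad et al., 2025), which Section 3.1 imitates without branching. Zhou et al. (2026) show that GRPO asymptotically matches an oracle prompt-level baseline, and derive an optimal common group size. Our benchmark is stronger, since it knows the value at every state. Wei et al. (2026) study the trade-off between bootstrapping bias and horizon-dependent variance. MaxRL (Tajwar et al., 2026) uses a series in the failure probability to change the training objective, and Reinforce-Ada (Xiong et al., 2025) adapts group sizes to observed rewards. We are not aware of earlier minimax rates for gradient estimation with an evidence critic.

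**Unbiased simulation and binomial mixtures.** The rejection step in Section 3.1 is the two-coin construction of Gonçalves et al. (2017). Averaging over the rejection decisions is Rao–Blackwellization in the sense of Casella & Robert (1996). Random truncation of a series is a standard debiasing device (McLeish, 2011; Rhee & Glynn, 2015). What we add is a variance bound for the whole trajectory, uniform in horizon and prior, at constant expected cost. The selection step in Corollary 1 is a standard aggregation argument (Tsybakov, 2003).

The prompt prior plays the role of a fixed effect in a logit panel model. In that setting, Davezies et al. (2021) study average effects through moment problems. Our lower bound builds on moment matching for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). The preprint *Replication Counts for Estimating a Distribution of Means* compares common and unequal sample sizes when the target is the mixing law itself.

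## 6 CONCLUSION

For binary rewards and scores with a bounded Gram matrix, a critic with exact evidence does not need to know how hard each prompt is. A constant expected number of sibling rollouts supplies that information at a constant-factor cost in worst-case gradient error. The group sizes must vary, since the best common size loses a factor of order $\sqrt T$ at large budgets.

These results concern one gradient at a fixed policy. We have not optimized the constants or the exponent $C_0$, and we have not tested GAUGE empirically. The upper bounds cover both deterministic and stochastic transitions. The lower bound in Theorem 2 uses unknown stochastic transitions, as arise in agent tasks. It does not cover deterministic token generation, where evaluating the critic at every possible next token can reveal the prior.

## REFERENCES

A. Ahmadian et al. Back to basics: Revisiting REINFORCE-style optimization for learning from human feedback in LLMs. *ACL*, 2024.

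Anonymous. Learning what the group cannot tell: Decomposed critics for LLM reinforcement learning. Submitted to *ICLR*, 2027.

G. Casella and C. P. Robert. Rao-Blackwellisation of sampling schemes. *Biometrika*, 1996.

L. Davezies, X. D'Haultfœuille, and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.

F. B. Gonçalves, K. Łatuszyński, and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 2017.

A. Kazemnejad et al. VinePPO: Refining credit assignment in RL training of LLMs. *ICML*, 2025.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

*Replication Counts for Estimating a Distribution of Means.* arXiv:2612.50815.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

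J. Schulman, P. Moritz, S. Levine, M. Jordan, and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

S. Venkatraman, M. Dinot, and L. Aitchison. Le Critique: Privileged value functions for LLM reinforcement learning. arXiv:2608.16739, 2026.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

J. Wei, G. Pu, J. Fan, Y. Xue, and Y. Li. To critic or not to critic. arXiv:2611.32013, 2026.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

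W. Xiong et al. Reinforce-Ada: An adaptive sampling framework for Reinforce-style LLM training. arXiv preprint, 2025.

H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## A PROOFS

All lower bounds use actions $a_t\in\{\pm1\}$ and the policy $\pi_\theta(a_t\mid s_t)\propto e^{\theta_ta_t}$ at $\theta=0\in\mathbb R^T$. Then $\psi_t$ is $a_t$ times the $t$-th basis vector. Assumption 1 holds, and $\nabla_tJ=\mathbb E[a_tR]$.

In the upper bounds, "by symmetry" refers to exchanging success and failure. This replaces $(p,\Delta,f)$ by $(1-p,-\Delta,-f)$, and $u_1(\delta)=u_0(-\delta)$.

### A.1 PROOF OF PROPOSITION 1

We use the following form of Assouad's lemma.

**Lemma 1.** *Let data laws be indexed by $v\in\{\pm1\}^d$, and let $d$ coordinates of the target equal $v_tb_t$ for fixed reals $b_t$. Suppose that laws whose indices differ in one coordinate have KL divergence at most $1/2$. Then every estimator has risk at least $\frac14\sum_tb_t^2$ on average over $v$.*

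*Proof.* By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. Any guess of $v_t$ is therefore wrong with average probability at least $1/4$. Guess by rounding coordinate $t$ of the estimator to $\pm b_t$. A wrong guess implies a squared error of at least $b_t^2$ in that coordinate. □

For i.i.d. samples, the KL divergence is at most the expected sample size times the $\chi^2$-divergence of one sample. By Wald's identity, this also holds when the sample size is a stopping time.

*Proof of (a).* The scores are martingale differences of norm at most one, so $\mathbb E\|R\sum_t\psi_t\|^2\le T$. Assumption 1 gives $\mathbb E\|\sum_t\psi_td_tV\|^2\le\mathbb E\sum_t(d_tV)^2\le1/4$.

*Proof of (b).* Take two prompts $x_\pm$, with $R=\mathbf 1\{a_1=\pm1\}$ on $x_\pm$. Give them probabilities $(1\pm v\epsilon)/2$, where $\epsilon=1/(4\sqrt n)$. Then $\nabla_1J=v\epsilon/2$, and only the prompt labels carry information about $v$. One label has $\chi^2$-divergence $4\epsilon^2/(1-\epsilon^2)\le1/(2n)$. Apply Lemma 1.

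*Proof of (c).* Take one prompt and no observations except the final reward. Let
$$P(R=1\mid a_1,\dots,a_T)=\tfrac12+\epsilon\sum_{t\le d}v_ta_t,\qquad\epsilon=\frac1{8\sqrt N}.$$
This probability lies in $[3/8,5/8]$, and $\nabla_tJ=\epsilon v_t$ for $t\le d$. Neighboring instances have $\chi^2$-divergence at most $4\epsilon^2\cdot64/15\le1/(2N)$ per rollout. Lemma 1 gives risk at least $d/(256N)$. □

### A.2 PROOF OF THEOREM 1

In Lemmas 2–4, the prompt is fixed.

**Lemma 2** (Change of prior). *For every $q\in(0,1)$,*
$$\mathbb E\sum_t\big(d_t\,g(q,\Delta)\big)^2\le\max\{p(1-q),\,q(1-p)\}. \tag{8}$$
*If $f$ is $1$-accurate and $q\le1/2$, then $\mathbb E\sum_t(d_t\,g(q,f))^2\le C(p+q)$.*

*Proof.* Put $W=g(q,\Delta)$ and $P_q=q\mu_1+(1-q)\mu_0$. Under $P_q$, the process $W(s_t)=P_q(R=1\mid s_t)$ is a martingale that starts at $q$ and ends at $R$. Hence $\mathbb E_q\sum_t(d_tW)^2=q(1-q)$. The true law has density at most $\max\{p/q,(1-p)/(1-q)\}$ with respect to $P_q$. This proves Eq. (8).

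Doob's inequality gives $\mathbb E_q\max_tW(s_t)^2\le4q$. For $q\le1/2$, the same change of measure yields $\mathbb E\max_tW(s_t)^2\le4p+8q$.

Write $f=\Delta+h$, $h_t=h(s_t)$ and $\ell_t=\operatorname{logit}W(s_t)$. Then
$$d_t\,g(q,f)=\big[\sigma(\ell_{t+1}+h_{t+1})-\sigma(\ell_{t+1}+h_t)\big]+\int_{\ell_t}^{\ell_{t+1}}\sigma'(y+h_t)\,dy. \tag{9}$$
This identity also holds for infinite $\ell_t$ or $\ell_{t+1}$. The function $\log\sigma'$ is $1$-Lipschitz, and $\sigma'\le\sigma$. Therefore
$$|d_t\,g(q,f)|\le e\,W(s_{t+1})\,|d_th|+e\,|d_tW|.$$
Square this, sum over $t$, and use $\sum_t(d_th)^2\le1$ together with the two bounds above. □

**Lemma 3** (Comparison). *For real $b\ge1$, $q=1/(b+1)$ and all $\delta,\delta'\in[-\infty,\infty]$,*
$$|u_0(\delta')^b-u_0(\delta)^b|\le4\,|g(q,\delta')-g(q,\delta)|.$$

*Proof.* Both functions are continuous and nondecreasing, and the first is constant for $\delta\le0$. For $\delta>0$, put $z=e^{-\delta}$. The two functions are then $(1-z)^b$ and $1/(1+bz)$. The ratio of their derivatives is
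$$(1-z)^{b-1}(1+bz)^2\le e^{-y}(2+y)^2\le4,\qquad y=(b-1)z.$$
Integration gives the claim. □

Define
$$U=\max_{t\le T+1}u_0(f(s_t)),\qquad\mathcal E_b=\sum_t\big(d_t[u_0(f)^b]\big)^2.$$

**Lemma 4** (Energy of one term). *Let $f$ be $\varepsilon$-accurate with $\varepsilon\le1$. For $b\ge0$,*
$$\mathbb E[U^b\mid R=0]\le\frac{e^\varepsilon}{b+1}. \tag{10}$$
*For every integer $j\ge1$, both $\mathbb E\,\mathcal E_j$ and $\mathbb E\sqrt{\mathcal E_j}$ are at most $C(p+1/j)$.*

*Proof.* Under $\mu_0$, the likelihood ratio $e^{\Delta(s_t)}$ is a nonnegative supermartingale starting at one. For $y\in(0,1)$, the event $U\ge1-y$ implies $\max_te^{\Delta(s_t)}\ge e^{-\varepsilon}/y$. By Ville's maximal inequality, this event has probability at most $e^\varepsilon y$. For $b>0$,
$$\mathbb E[U^b\mid R=0]\le\int_0^1b(1-y)^{b-1}e^\varepsilon y\,dy=\frac{e^\varepsilon}{b+1}.$$
The case $b=0$ is immediate.

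Lemmas 2 and 3 give $\mathbb E\,\mathcal E_b\le C(p+1/b)$ for all real $b\ge1$. Now take $b=(j+1)/2$. For $0\le y\le y'\le U$,
$$y'^{\,j}-y^j=\int_y^{y'}jw^{j-1}dw\le U^{(j-1)/2}\int_y^{y'}jw^{b-1}dw\le2U^{(j-1)/2}(y'^{\,b}-y^b).$$
Thus $\mathcal E_j\le4U^{j-1}\mathcal E_b$. Equation (10) gives $\mathbb EU^{j-1}\le p+e/j$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\mathcal E_j}\le2\sqrt{\mathbb EU^{j-1}\cdot\mathbb E\,\mathcal E_b}\le C(p+1/j).\qquad\square$$

*Proof of Theorem 1(a).* Fix $x$. A completed opening run of $j$ failures is observed exactly when $M\ge j$, the first $j$ anchors fail, and the next one succeeds. This has probability $j^{-2}p(1-p)^j$. For a run of successes, the probability is $j^{-2}(1-p)p^j$.

These events are independent of the first scored rollout. The factor $L^2$ in Eq. (4) cancels $j^{-2}$, and Eq. (3) gives the first identity. Given $M$ and the anchors, the scored rollouts are i.i.d. with their original law. Their average has the same expectation as its first term, which gives the second identity. All series converge absolutely because $0\le u_r\le1$.

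*Proof of Theorem 1(b).* Let $Y_j=\sum_t\psi_t\,d_t[u_0(f)^j]$. Assumption 1 gives $\|Y_j\|^2\le\mathcal E_j$.

Condition on $x$, on $M$, and on an observed run with $r=0$ and $L=j$. Then $Z$ is $j^2$ times the average of $M\ge j$ independent copies of $Y_j$. By Lemma 4, its conditional second moment is at most
$$j^4\Big(\frac{\mathbb E\,\mathcal E_j}j+\big(\mathbb E\sqrt{\mathcal E_j}\big)^2\Big)\le Cj^4(p+1/j)^2.$$
Runs of failures therefore contribute at most
$$C\sum_{j\ge1}p(1-p)^j(jp+1)^2=C(1-p)(5-p)\le5C$$
to $\mathbb E[\|Z\|^2\mid x]$. By symmetry, the same bound holds for runs of successes. Groups are independent, so the total variance of $\widehat\nabla_f$ is at most $C/n$.

For the bias, apply Eq. (9) with $q=p$. Since $\sigma'\le1/4$ and $\log\sigma'$ is $1$-Lipschitz,
$$|d_t\,g(p,f)-d_tV|\le\tfrac14|d_th|+(e^\varepsilon-1)|d_tV|.$$
Part (a), Assumption 1 and Minkowski's inequality now give
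$$\|\mathbb E\widehat\nabla_f-\nabla J\|\le\frac\varepsilon4+\frac{e^\varepsilon-1}2\le\sqrt2\,\varepsilon.$$
Adding the squared bias and the variance proves Eq. (5). □

### A.3 PROOF OF COROLLARY 1

*Proof.* Fix a unit vector $w$ and put $\xi_t=\langle w,\psi_t\rangle$. These are martingale differences. By Assumption 1, the map $b\mapsto\sum_tb_t\psi_t$ is a contraction. So is its adjoint, and hence $\sum_t\xi_t^2\le1$.

The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives
$$\mathbb E\exp\Big(\pm\tfrac12\sum_t\xi_t\Big)\le e^{1/4}\,\mathbb E\prod_t(1\pm\xi_t/2)=e^{1/4}.$$
Thus $\langle w,R\sum_t\psi_t\rangle$ is sub-exponential with a universal constant. Bernstein's inequality yields
$$P\big(|\langle w,\overline Z-\nabla J\rangle|>y\big)\le2e^{-cn\min(y^2,y)}.$$

Condition on the candidate vectors. Let $H$ be the maximum of $|\langle w,\overline Z-\nabla J\rangle|$ over the at most $|\mathcal F|^2$ unit directions between distinct candidates, with $H=0$ if there are none. A union bound and integration give $\mathbb EH^2\le C\log(2|\mathcal F|)/n$, because $n\ge\log(2|\mathcal F|)$.

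Let $f$ be the accurate critic. Write the output as $\widehat\nabla_f+\ell w$, where $\ell\ge0$ and $\|w\|=1$. The output is at least as close to $\overline Z$ as $\widehat\nabla_f$ is, so $\ell^2\le2\ell\langle w,\overline Z-\widehat\nabla_f\rangle$. Hence $\ell\le2H+2\|\widehat\nabla_f-\nabla J\|$. The error of the output is therefore at most $2H+3\|\widehat\nabla_f-\nabla J\|$, and Theorem 1 completes the proof. □

### A.4 PROOF OF PROPOSITION 2

*Proof.* **The formula.** For $k\in\{0,m\}$, Eq. (6) follows directly from the definition. For $0<k<m$, some sibling is always accepted, because $\max(w_0,w_1)=1$. Give the siblings independent uniform labels in $[0,1]$. The expected mean of the accepted rewards is the probability that the accepted sibling with the smallest label is a success. Integrating over that label gives $S_k$.

**Unbiasedness.** Fix a state $s$ of rollout $i$. Given any nonempty set of accepted indices, the accepted rewards have mean $g(p,\Delta(s))=V(s)$. Given $s$, the event that none is accepted is independent of $R_i$, which also has mean $V(s)$. Thus $\mathbb E[\widehat V_i(s)\mid s]=V(s)$.

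The baseline $S_k(\Delta(s_{i,t}))$ is independent of $a_{i,t}$ given $s_{i,t}$, so its product with the score has mean zero. Equation (2) gives unbiasedness.

**Increments of $S_k$.** Let $0<k<m$, $l=m-k$, $\delta\ge0$ and $z=e^{-\delta}$. Put $b=k-1+(l-1)z$. Then
$$|\partial_zS_k|=kl\int_0^1y(1-y)^{k-1}(1-yz)^{l-1}dy\le kl\int_0^1ye^{-by}dy.$$
The last integral is at most $\min\{1/2,b^{-2}\}\le6/(b+2)^2$, and $b+2\ge k+lz$. Hence
$$|\partial_zS_k|\le\frac{6kl}{(k+lz)^2}=6\,|\partial_z\,g(k/m,\delta)|.$$
The case $\delta\le0$ follows by symmetry. Every increment of $S_k$ is thus at most six times the corresponding increment of $g(k/m,\cdot)$ in absolute value.

Lemma 3 gives the same conclusion for $S_0$ and $S_m$, with priors $1/G$ and $1-1/G$. The count $k$ is independent of rollout $i$ given $x$, so Eq. (8) yields
$$\mathbb E\sum_t\big(d_tS_k(\Delta)\big)^2\le36.$$
By Assumption 1 and Jensen's inequality, the group average of $\sum_t\psi_t\,d_tS_k(\Delta)$ has second moment at most $36$.

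**Unanimous groups.** The rest of the group average comes from the last two terms of Eq. (6). It vanishes unless $K\in\{0,G\}$.

Given $x$ and $K=0$, the rollouts are i.i.d. from $\mu_0$. The remainder then has norm at most $(\sqrt T/G)\sum_iU_i^m$, with $U_i$ as in Lemma 4 for $f=\Delta$. Equation (10) gives $\mathbb EU_i^{2m}\le\mathbb EU_i^m\le1/G$ under this conditioning, so $\mathbb E(\sum_iU_i^m)^2\le2$. The case $K=G$ is symmetric.

The remainder therefore has second moment at most $2TG^{-2}P(K\in\{0,G\})$. Combine the two parts using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$, and divide by $n$. □

### A.5 PROOF OF THEOREM 2

*Proof.* For $G\ge2$, the upper bound follows from Proposition 2 and $P(K\in\{0,G\})\le2(1-\eta)^G$. For $G=1$, it follows from Proposition 1(a).

Proposition 1(b) gives the lower bound $c/n$. It remains to prove the bound $cT(1-\eta)^G/(nG^2)$ when $T(1-\eta)^G\ge G^2$. In that case $G\le\sqrt T$ and $\eta G\le\log T$. Set
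$$p_0=\max\Big\{\eta,\frac1{4G}\Big\},\qquad D=\lceil C_1\log T\rceil\ge2,\qquad\kappa=\frac1{24DT},$$
where the universal constant $C_1$ is chosen in Step 3. Note that $p_0\le1/4$ and $Gp_0\le\log T+1/4$.

**Step 1: Environments with a common evidence function.** For $r\in\{0,1\}$, define a trajectory law $\nu_r$ with the following independent components.

- The actions are i.i.d. uniform signs.
- The first observation is "live" or "dead". It is live with probability $1$ if $r=1$, and with probability $z_0=1/(16G)$ if $r=0$.
- The observations $y_2,\dots,y_T$ are i.i.d. signs with mean $(2r-1)\kappa$.

The last observation also reveals $R=r$. For $\zeta\in\mathbb C$, put $P_\zeta=\zeta\nu_1+(1-\zeta)\nu_0$.

At a live state $s=s_t$ with $2\le t\le T$, define
$$z(s)=\frac{\nu_0(s)}{\nu_1(s)}=z_0\prod_{t'=2}^{t-1}\frac{1-\kappa y_{t'}}{1+\kappa y_{t'}},\qquad\rho(s)=\frac{z(s)}{1-z(s)},\qquad V_\zeta(s)=\frac{(1+\rho(s))\,\zeta}{\zeta+\rho(s)}.$$
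For $p\in(0,1)$, $V_p(s)$ is the value under $P_p$. We have $|\log(z(s)/z_0)|\le3\kappa T=1/(8D)$. It follows that, for all such states $s,s'$,
$$\frac1{32G}\le\rho(s)\le\frac1{8G}\le\frac{p_0}2,\qquad\Big|\log\frac{\rho(s)}{\rho(s')}\Big|\le\frac1{2D}. \tag{11}$$

For $2\le t\le T$ and $|\xi|\le1/4$, define
$$\varphi_{\zeta,t}(\tau)=\mathbf 1\{\text{live}\}\,a_t\big[y_t-\kappa(2V_\zeta(s_t)-1)\big],\qquad P_{p,t,\xi}=P_p\,(1+\xi\varphi_{p,t}).$$
Here $|\varphi_{p,t}|\le2$. Summing over $a_t$ removes the tilt, so $P_{p,t,\xi}$ is a probability law with prior $p$.

Each action remains uniform given its history. For $a_t$, this holds because $\mathbb E_{P_p}[y_t\mid s_t]=\kappa(2V_p(s_t)-1)$. For earlier actions the tilt averages out, and for later actions it is a function of the history. Thus $P_{p,t,\xi}$ is the rollout law of our policy in some environment.

The tilt leaves the joint law of $(s_{t'},R)$ unchanged for $t'\le t$. For $t'>t$, it multiplies the probabilities of $(s_{t'},R=0)$ and $(s_{t'},R=1)$ by the same factor. Hence all these environments have the same evidence function.

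The gradient under $P_p$ is zero. Under $P_{p,t,\xi}$, only coordinate $t$ can be nonzero, and it equals $\xi\Phi_t(p)$, where
$$\Phi_t(\zeta)=2\kappa\sum_s\nu_1(s)\,\zeta\,(1-V_\zeta(s)).$$
Here and below, sums over $s$ range over live states at time $t$. In particular, $\sum_s\nu_1(s)=1$.

**Step 2: A finite difference that isolates the pole.** For $j=0,\dots,D$, let
$$p_j=p_0(1+j/D),\qquad\omega_j=(-1)^{D-j}\binom Dj2^{-D},\qquad\Lambda F=\sum_j\omega_jF(p_j).$$
Then $p_j\in[\eta,1/2]$ and $\sum_j|\omega_j|=1$. Put $\Omega(\zeta)=\prod_j(\zeta-p_j)$ and $A=D!\,(p_0/(2D))^D$, so that $\omega_j=A/\Omega'(p_j)$.

Let $F$ be a rational function with no finite pole except possibly a simple one at $-\rho\in[-p_0/2,0)$. The residue theorem gives
$$\Lambda F=-\frac{A\operatorname{Res}_{-\rho}F}{\Omega(-\rho)}+\frac A{2\pi\mathrm i}\oint_{|\zeta-p_0|=7p_0}\frac{F(\zeta)}{\Omega(\zeta)}\,d\zeta. \tag{12}$$

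Let $\beta(s)=A/|\Omega(-\rho(s))|$, and let $\beta$ be its minimum over live states at times $2,\dots,T$. Equation (11) and $D!\ge(D/e)^D$ imply
$$\beta(s)\le e\beta,\qquad\beta\ge\frac A{(3p_0)^{D+1}}\ge(6e)^{-D}. \tag{13}$$
On the contour, $|\zeta-p_j|\ge6p_0$ for every $j$. Hence $A/|\Omega(\zeta)|\le2^{-D-1}\beta$ there.

The function $\zeta(1-V_\zeta(s))$ grows at most linearly and has residue $-(1+\rho)\rho^2$. Since $D\ge2$, its contour integral vanishes, as one sees by enlarging the circle. The sign of $\Omega(-\rho(s))$ does not depend on $s$. Therefore
$$|\Lambda\Phi_t|=2\kappa\sum_s\nu_1(s)(1+\rho(s))\rho(s)^2\beta(s)\ge\frac{c\,\kappa\beta}{G^2}. \tag{14}$$

**Step 3: The effect on the law of a group.** For a function $F$ on the support of $P_{p_0}^{\otimes G}$, write $\|F\|_0^2=\sum|F|^2/P_{p_0}^{\otimes G}$. Define
$$F_t(\zeta)=P_\zeta^{\otimes G}\sum_{i=1}^G\varphi_{\zeta,t}(\tau_i),\qquad B=\frac{\kappa\beta}{G\,(1-p_0)^{G/2}}.$$
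We claim that
$$\|\Lambda F_t\|_0\le CB. \tag{15}$$

Apply Eq. (12) to the $i$-th summand, separately for each outcome of the group. With $s=s_{i,t}$ and $\rho=\rho(s)$, the residue term equals, up to a fixed sign,
$$2\kappa\rho(1+\rho)\beta(s)\,a_{i,t}\,\mathbf 1\{\tau_i\text{ live}\}\,P_{-\rho}^{\otimes G}.$$
It depends on the actions only through the factor $a_{i,t}$, so the $G$ residue terms are orthogonal. Since $\nu_0$ and $\nu_1$ have disjoint supports, each has squared norm
$$\sum_s4\kappa^2\rho^2(1+\rho)^2\beta(s)^2\Big[\frac{\rho^2\nu_1(s)}{p_0}+\frac{(1+\rho)^2\nu_0(s)}{1-p_0}\Big]\Big[\frac{\rho^2}{p_0}+\frac{(1+\rho)^2}{1-p_0}\Big]^{G-1}.$$

Use $\nu_0(s)=\nu_1(s)\rho/(1+\rho)$ and Eq. (11). The first bracket is at most $2\rho\,\nu_1(s)$. The second is at most $(1+4\rho)/(1-p_0)$, and $(1+4\rho)^G\le e^{1/2}$. Each squared norm is therefore at most $C\kappa^2\beta^2G^{-3}(1-p_0)^{-G}$. Their sum is at most $CB^2$.

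On the contour, $|V_\zeta(s)|\le2$, and hence $|\varphi_{\zeta,t}|\le2$. Also,
$$\|P_\zeta^{\otimes G}\|_0^2=\Big(1+\frac{|\zeta-p_0|^2}{p_0(1-p_0)}\Big)^G\le e^{66Gp_0}.$$
The contour terms together thus have norm at most $2G\beta\,2^{-D}e^{33Gp_0}$. This is at most $\kappa\beta/G\le B$ provided that
$$2^D/D\ge48\,TG^2e^{33Gp_0}.$$
The right side is at most $48e^9T^{35}$, so a large universal $C_1$ ensures the inequality. This proves Eq. (15).

**Step 4: Populations of prompts.** Let $\gamma=\min\{1/(4G),\sqrt{B/G^3}\}$. By Eq. (13) and $G\le\sqrt T$, both $B$ and $\gamma$ are at least $T^{-C}$. Define
$$O_t=\frac12\sum_j\omega_j\big[P_{p_j,t,\gamma}^{\otimes G}-P_{p_j,t,-\gamma}^{\otimes G}\big],\qquad\overline P=\sum_j|\omega_j|P_{p_j}^{\otimes G}.$$
When the products are expanded, the even powers of $\gamma$ cancel. Since $2\gamma G\le1$, the terms of degree at least three satisfy the pointwise bound
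$$|O_t-\gamma\Lambda F_t|\le(2\gamma G)^3\,\overline P\le8\gamma B\,\overline P. \tag{16}$$

Fix $v=(v_2,\dots,v_T)\in\{\pm1\}^{T-1}$ and $\vartheta\in[0,1]$. Draw the environment of a prompt as follows. With probability $1/2$, use $P_{p_0}$. Otherwise:

- draw $t$ uniformly from $\{2,\dots,T\}$ and $j$ with probability $|\omega_j|$;
- draw $\xi\in\{\pm\gamma\}$ with mean $\gamma\vartheta v_t\operatorname{sign}(\omega_j)$;
- use $P_{p_j,t,\xi}$.

The law of one group is then
$$Q_v=Q+\frac{\vartheta}{2(T-1)}\sum_tv_tO_t,$$
where $Q$ does not depend on $v$. Coordinate $t$ of the mean gradient is $v_t\vartheta\gamma\,\Lambda\Phi_t/(2(T-1))$.

We have $Q_v\ge\frac12P_{p_0}^{\otimes G}$ and $Q_v\ge\frac12(1-2\gamma)^G\overline P\ge\frac14\overline P$. Use the first inequality for the term $\gamma\Lambda F_t$, and the second for the remainder in Eq. (16). If $v$ and $v'$ differ only in coordinate $t$, Eq. (15) gives
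$$\chi^2(Q_{v'}\,\|\,Q_v)=\frac{\vartheta^2}{(T-1)^2}\sum\frac{O_t^2}{Q_v}\le C_2\Big(\frac{\vartheta\gamma B}{T-1}\Big)^2$$
for a universal constant $C_2$.

Choose $\vartheta=(T-1)/(\gamma B\sqrt{2C_2n})$. This is at most one when $n\ge T^{C_0}$, for a large universal integer $C_0$. The divergence above is then at most $1/(2n)$. Lemma 1 and Eq. (14) show that estimating the mean gradient from $n$ groups has risk at least
$$c\sum_{t=2}^T\frac{(\Lambda\Phi_t)^2}{nB^2}\ge\frac{cT(1-p_0)^G}{nG^2}\ge\frac{cT(1-\eta)^G}{nG^2}. \tag{17}$$
The last step uses $(1-1/(4G))^G\ge3/4$.

**Step 5: Passing to fixed instances.** Take $X$ equally likely prompts, and assign their environments independently by the rule in Step 4. Every assignment is an admissible instance. All assignments share the same policy and evidence function, so these reveal nothing about $v$.

With probability at least $1-n^2/X$, the sampled prompts are distinct. Given distinct labels, the groups are i.i.d. from $Q_v$. The gradient of the realized instance differs from the mean gradient by $O(X^{-1/2})$ in $L^2$. Projecting an estimator onto the ball of radius $1/2$ does not increase its error, so we may assume that losses are bounded. Letting $X\to\infty$ transfers Eq. (17) to the supremum over instances.

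Finally, suppose an unbiased estimator has worst-case risk $r_n$ from $n$ groups, for some $n\ge1$. The average of $k$ independent copies has worst-case risk $r_n/k$ from $kn$ groups. Applying the lower bound with $kn\ge T^{C_0}$ proves the last assertion. □

### A.6 PROOF OF COROLLARY 2

*Proof.* If $G\le\sqrt T$, then $\lfloor N/G\rfloor\ge T^{C_0}$ and Theorem 2 applies. If $G>\sqrt T$, the second term in the parentheses of Eq. (7) is at most one, and Proposition 1(b) supplies the lower bound. For every $G\le N$, the minimax risk is therefore of order $H(G)/N$, where
$$H(G)=G+\frac{T(1-\eta)^G}G.$$

Substituting $G=\lceil G_*\rceil$ and using $(1-\eta)^G\le e^{-\eta G}$ gives $H(G)\le CG_*$. For the reverse inequality, we may assume $G\le G_*/4$. We use $(1-\eta)^G\ge e^{-2\eta G}$.

If $\eta\le T^{-1/2}$, then $H(G)\ge cT/G\ge c\sqrt T$. Otherwise, put $y=\eta^2T>1$. Then
$$H(G)\ge\frac{4\eta T}{\sqrt{ey}\,\log(ey)}=\frac{4\sqrt y}{\eta\sqrt e\,\log(ey)}\ge\frac{c\log(ey)}\eta.\qquad\square$$

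### A.7 PROOF OF PROPOSITION 3

*Proof.* Take one prompt. After $a_1=+1$, the next state has value $2/3$ with probability $3/4$, and value $0$ otherwise. After $a_1=-1$, it has value $1/2$. Later actions have no effect, and nothing else is observed until the reward is drawn at step $T$. Then $p=1/2$ and $\nabla J=0$.

Write $\widetilde V=g(\widetilde p_{-i},\Delta)$ and $b=\lambda^{T-1}$. The GAE advantages are
$$\widehat A_1=(1-b)\widetilde V(s_2)+bR-\widetilde V(s_1),\qquad\widehat A_t=\lambda^{T-t}\big(R-\widetilde V(s_2)\big)\quad(t\ge2).$$

The estimate $\widetilde p_{-i}$ has mean $1/2$ and variance $m/(4(m+2\alpha)^2)\ge1/(36m)$. The function $g(q,\log2)=2q/(1+q)$ has second derivative at most $-1/2$ on $[0,1]$. Hence $\mathbb Eg(\widetilde p_{-i},\log2)\le2/3-1/(144m)$. The first coordinate therefore has bias
$$\mathbb E[a_1\widehat A_1]=\frac{1-b}2\Big(\frac34\,\mathbb Eg(\widetilde p_{-i},\log2)-\frac12\Big)\le-\frac{1-b}{384m}.$$

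For $t\ge2$, the signs $a_{i,t}$ are independent of each other and of all advantages. Coordinate $t$ thus has variance
$$\frac{\mathbb E\widehat A_t^2}{nG}\ge\frac{b^2\,\mathbb E\operatorname{Var}(R\mid s_2)}{nG}\ge\frac{b^2}{8nG}.$$
One of $b$ and $1-b$ is at least $1/2$, which proves the first claim.

Now let $N\ge T^3$. If $G\le T$, then $G^{-2}\ge T/N$, and the first claim gives risk at least $cT/N$. If $G>T$, Proposition 1(b) gives worst-case risk at least $cG/N\ge cT/N$. □
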